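# Limits of preconditioning for isogeometric 1-form mass matrices on skewed patches with discontinuous permittivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapidani, Loli, Sangalli, Tani and Vázquez precondition spline 1-form mass matrices with diagonally scaled block Kronecker matrices. Their spectral bounds depend on the geometry and on the permittivity. We determine how far this dependence can be reduced, for maximally smooth splines of fixed degree $p$ on a uniformly meshed affine patch with elementwise constant permittivity.

Let $s$ be the skewness of the patch and $\chi$ the material contrast. On sufficiently fine $n\times n\times n$ meshes, the best worst-case condition number of a diagonally scaled block Kronecker preconditioner has exact order $\min\{\chi,s^2\}$. This remains true for Kronecker ranks up to a constant multiple of $n/\log n$.

For $p\ge2$ we also treat arbitrary solvers. Every nearest-neighbour linear system on a three-dimensional grid, with bounded entries and inverse of norm at most $\kappa$, reduces to a mass system with two materials. The growth in size and the ratio $s/\kappa$ are bounded by powers of $\log\kappa$. Together with a converse reduction, this shows that the two problems have the same complexity in exact arithmetic, up to logarithmic factors.

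## 1 Introduction

We consider the linear systems solved at each step of an explicit isogeometric scheme for Maxwell's equations [2]. The electric field is approximated by spline 1-forms [3]. On a patch parametrized by $\mathbf F:\widehat\Omega\to\Omega$, the constitutive law leads to
$$
\mathbf M_\epsilon\mathbf u=\mathbf f,\qquad 
[\mathbf M_\epsilon]_{\alpha,\alpha'}=\int_{\widehat\Omega}\epsilon\,\beta_\alpha^\top G\,\beta_{\alpha'},\qquad 
G=\det(D\mathbf F)\,D\mathbf F^{-1}D\mathbf F^{-\top}. \tag{1.1}
$$
Here $\epsilon$ is the scalar permittivity and the $\beta_\alpha$ are the vector proxies of the basis 1-forms.

Mass matrices are usually regarded as easy to precondition. For scalar finite elements, Wathen's element-by-element argument bounds the spectrum after diagonal scaling [4]. For scalar splines with a continuous positive weight, a diagonally scaled Kronecker product is even asymptotically exact [5].

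Kapidani, Loli, Sangalli, Tani and Vázquez [1] carry the latter construction over to 1-forms. They replace $\epsilon G$ by a simpler coefficient $\mathcal A$ and prove that the resulting matrix $\mathbf P_{\mathcal A}$ is spectrally equivalent to $\mathbf M_\epsilon$, uniformly in the mesh and the degree. They then scale it to a matrix $\overline{\mathbf P}_{\mathcal A}$ with the same diagonal as $\mathbf M_\epsilon$. Owezarek and Barham [6] analyze the weight-adjusted inverse of [7] and show that its condition number need not tend to one for 1-forms. In both works the bounds depend on the geometry and on the material.

The two ingredients of [1] address different difficulties. Off-diagonal Kronecker blocks account for non-orthogonal parametric directions, and diagonal scaling accounts for variations of $\epsilon$. In this paper we ask whether a better construction can handle both at once. We work with an affine patch, uniform maximally smooth splines of fixed degree $p$, and elementwise constant $\epsilon$, and we obtain two results.

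- **Structured preconditioners cannot.** On sufficiently fine meshes, the best worst-case condition number has order $\min\{\chi,s^2\}$, which is what the better of the two ingredients gives alone. The lower bound is unconditional. It covers every polynomial family with sufficiently few parameters, combined with an arbitrary diagonal scaling (Theorem 1 and Corollary 1).
- **Any method that can is a general-purpose solver.** For $p\ge2$, mass systems of skewness $s$ are equivalent to general three-dimensional stencil systems of condition number about $s$, including nonsymmetric and indefinite ones. The equivalence counts exact arithmetic operations, includes setup, and holds up to logarithmic factors (Theorem 2 and Corollary 2).

The permittivities that we construct vary on the scale of the mesh. They satisfy the assumptions of [1], but they are far from the case $\epsilon=1$ tested there.

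The first result uses Warren's method of counting sign patterns [8]. The second follows the programme of Kyng and Zhang [9], who encode general linear systems in truss stiffness matrices and other structured matrices. The reduction to elementary equations by binary expansion is an idea from that work. The closest result in electromagnetics is due to Augenstein [10], who encodes sparse systems in Maxwell problems. Our matrix contains no differential operator: the inter-element smoothness of the splines supplies the coupling. Our reduction also preserves the condition number up to logarithmic factors, which makes a matching converse possible.

Section 2 fixes the notation and proves two local lemmas. Section 3 treats structured preconditioners and Section 4 treats arbitrary solvers. Section 5 draws conclusions.

## 2 Spline 1-forms on an affine patch

### 2.1 Spaces and parameters

Fix $p\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and, in Section 4, on an integer $\nu$.

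We take $\widehat\Omega=\prod_{\ell=1}^3(0,n_\ell)$, with open knot vectors and simple integer interior knots. Passing to the unit cube only changes $\mathbf M_\epsilon$ by a diagonal congruence. There are $N=n_1n_2n_3$ elements, and we identify the element $e+(0,1)^3$ with $e\in\mathbb Z^3$.

A spline 1-form is a field $u=(u_1,u_2,u_3)$ in which $u_k$ has degree $p-1$ in $x_k$ and degree $p$ in the other two variables. We write $u=\sum u_{k,i}\beta_{k,i}$, where $\beta_{k,i}$ is a tensor-product B-spline times the $k$-th unit vector. The coefficient vector is $\mathbf u$. If univariate B-splines are numbered from zero, the basis functions that do not vanish on $e$ have the indices
$$
I(e)=\{(k,i):\ 0\le i_\ell-e_\ell\le p-\delta_{k\ell},\ \ \ell=1,2,3\}. \tag{2.1}
$$

An element is *interior* if its distance from $\partial\widehat\Omega$ is at least $p$. Its basis functions are then uniform B-splines with no tangential trace on the boundary. All our results hold with or without the perfect conductor condition, which removes some indices from (2.1) near the boundary.

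B-splines are locally linearly independent [11], and only finitely many local knot configurations occur. Writing $\|\cdot\|_e$ for the $L^2$ norm on $e$, we therefore have
$$
c\sum_{\alpha\in I(e)}u_\alpha^2\le\|u\|_e^2\le\sum_{\alpha\in I(e)}u_\alpha^2 . \tag{2.2}
$$

**Assumption 1.** The map $\mathbf F$ is affine, and $\epsilon$ is a positive constant on each element.

This assumption is in force throughout.

**Definition 1.** The *contrast* is $\max\epsilon/\min\epsilon$. The *skewness* is $s=\kappa_2(\widetilde G)^{1/2}$, where $\widetilde G=(\operatorname{diag}G)^{-1/2}G(\operatorname{diag}G)^{-1/2}$.

Thus $s=1$ exactly when the parametric directions are orthogonal. Since $1\le\lambda_{\max}(\widetilde G)\le3$,
$$
s^{-2}\le\lambda_{\min}(\widetilde G)\le3s^{-2}. \tag{2.3}
$$
For positive definite matrices we write $\kappa(\mathbf M,\mathbf P)=\kappa_2(\mathbf P^{-1/2}\mathbf M\mathbf P^{-1/2})$.

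### 2.2 Two local properties

The first lemma describes pairs of elements that share exactly one degree of freedom. Set $\zeta=(p-1,p,p)$.

**Lemma 1.** *If $|e-e'|_\infty>p$, then $I(e)\cap I(e')=\emptyset$. Moreover, let $e=i+(0,0,t)$ and $e'=i-\zeta-(0,0,t')$ be interior elements, with $t,t'\ge0$. Then $I(e)\cap I(e')$ equals $\{(1,i)\}$ if $t=t'=0$, and is empty otherwise.*

*Proof.* The first claim is immediate from (2.1). For the second, let $(k,j)$ be a common index. Then $i_2\le j_2\le i_2-\delta_{k2}$ and $i_3+t\le j_3\le i_3-t'-\delta_{k3}$. This forces $k=1$, $t=t'=0$, $j_2=i_2$ and $j_3=i_3$. The first direction then gives $j_1=i_1$. Conversely, $(1,i)$ belongs to both sets when $t=t'=0$. ∎

The second lemma says that a field with three equal components is a single polynomial on any face-connected set of elements. Let
$$
\Pi=\mathbf I-\tfrac13\mathbf 1\mathbf 1^\top,\qquad\mathbf 1=(1,1,1)^\top ,
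$$
and let $\mathcal Q$ be the space of polynomials of degree at most $p-1$ in each of three variables. For an interior element $e$, let $r_e(u)\in\mathcal Q$ interpolate the *coefficients* $u_{1,i}$ at the points $i\in e+\{0,\dots,p-1\}^3$.

**Lemma 2.** *Let $e$ and $e'$ be interior elements that share a face.*

1. *For $(1,i)\in I(e)$, we have $|u_{1,i}-r_e(u)(i)|\le C\|\Pi u\|_e$.*
2. *For $y\in\mathbb R^3$, we have $|r_e(u)(y)-r_{e'}(u)(y)|\le C(1+|y-e|)^{3p}\,\|\Pi u\|_{e\cup e'}$.*
3. *For each $r\in\mathcal Q$ there is a uniform spline 1-form $w_r$ on $\mathbb R^3$ with $\Pi w_r=0$ and $(w_r)_{1,i}=r(i)$ for all $i$. Its coefficients in $I(e)$ are bounded by $C$ times the maximum of $|r|$ on $e+\{0,\dots,p-1\}^3$.*

*Proof.* Consider a uniform univariate spline whose coefficients are the values of a polynomial of degree at most the spline degree. Such a spline is a polynomial with the same leading term [11]. By tensorization, the first component $f_r$ of $\sum_i r(i)\beta_{1,i}$ belongs to $\mathcal Q$, and $r\mapsto f_r$ is a bijection of $\mathcal Q$ that commutes with integer translations. Each of the three component spaces contains $\mathcal Q$. Hence $w_r=f_r\mathbf 1$ proves item 3.

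Suppose that $\Pi u=0$ on $e$. Then $u_1=u_2=u_3=:f$ on $e$. Since $u_k$ has degree at most $p-1$ in $x_k$, we have $f\in\mathcal Q$. Write $f=f_r$. Local linear independence gives $u_{1,i}=r(i)$ for all $(1,i)\in I(e)$, and so $r=r_e(u)$.

Suppose in addition that $\Pi u=0$ on $e'$. A component of $u$ tangential to the common face is $C^{p-1}$ across it. On both sides it has degree at most $p-1$ in the normal variable. The two polynomials therefore coincide, and $r_e(u)=r_{e'}(u)$.

On a finite-dimensional space, a linear functional that vanishes on the null space of a seminorm is bounded by a multiple of that seminorm. We apply this to $u_{1,i}-r_e(u)(i)$ and to the Taylor coefficients of $r_e(u)-r_{e'}(u)$ at $e$. This proves items 1 and 2, with uniform constants by translation invariance. ∎

## 3 Structured preconditioners

### 3.1 Upper bounds

As in [1], $\mathbf P_{\mathcal A}$ is the matrix (1.1) with $\epsilon G$ replaced by $\mathcal A$. The scaled version is $\overline{\mathbf P}_{\mathcal A}=\mathbf D\mathbf P_{\mathcal A}\mathbf D$, where the positive diagonal matrix $\mathbf D$ is chosen to match the diagonal of $\mathbf M_\epsilon$. The next bounds follow from the argument of [4].

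**Proposition 1.** *Let the contrast be at most $\chi$, and let $\boldsymbol\Delta=\operatorname{diag}\mathbf M_\epsilon$. Then*
$$
c\,s^{-2}\boldsymbol\Delta\le\mathbf M_\epsilon\le C\boldsymbol\Delta,\qquad 
\kappa(\mathbf M_\epsilon,\overline{\mathbf P}_{\mathbf I})\le Cs^2,\qquad 
\kappa(\mathbf M_\epsilon,\mathbf P_G)\le\chi . \tag{3.1}
$$

*Proof.* By (2.2) and (2.3), each element matrix lies between $cs^{-2}$ and $C$ times its diagonal. Summing with the weights $\epsilon|_e$ gives the first claim.

The same argument places $\mathbf P_{\mathbf I}$ between $c$ and $C$ times its own diagonal. Hence $c\boldsymbol\Delta\le\overline{\mathbf P}_{\mathbf I}\le C\boldsymbol\Delta$, which gives the second claim. The third follows from $(\min\epsilon)\mathbf P_G\le\mathbf M_\epsilon\le(\max\epsilon)\mathbf P_G$. ∎

For 0-forms the same proof gives a bound independent of both $s$ and $\chi$.

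### 3.2 A matching lower bound

**Definition 2.** Let $\mathbf T(y)$ be a matrix whose entries are polynomials of degree at most $\delta$ in $y\in\mathbb R^m$, where $m,\delta\ge1$. A *structured family of type $(m,\delta)$* consists either of all matrices $\mathbf D\,\mathbf T(y)\,\mathbf D$ or of all matrices $\mathbf D\,\mathbf T(y)^{-1}\mathbf D$. Here $\mathbf D$ is any positive diagonal matrix, and $y$ is any vector for which $\mathbf T(y)$ is symmetric positive definite.

The entries of $\mathbf D$ are not counted as parameters. Both $\mathbf D$ and $y$ may be chosen with full knowledge of $\epsilon$, at any cost.

**Theorem 1.** *There is $c=c(p)>0$ with the following property. Take any affine patch of skewness $s$, any mesh with $n_1,n_2,n_3\ge3p+1$, and any $\chi\ge1$. Let $\mathcal P$ be a structured family of type $(m,\delta)$ with $m\log(\delta N)\le cN$. Then there is a permittivity with values in $\{1,1/\chi\}$ such that every $\mathbf P\in\mathcal P$ satisfies*
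$$
\kappa(\mathbf M_\epsilon,\mathbf P)\ge c\min\{\chi,s^2\}.
$$
*Suppose in addition that $\mathbf P$ couples only basis functions that share an element. Then, for some $t>0$, the matrix $\mathbf P^{-1}\mathbf M_\epsilon$ has at least $cN$ eigenvalues $\le t$ and at least $cN$ eigenvalues $\ge c\,t\min\{\chi,s^2\}$.*

*Proof.* We store many bits in $\epsilon$ and show that a good preconditioner must reproduce them, whatever its diagonal scaling.

Put $\mu=\min\{\chi,s^2\}$. The family is invariant under diagonal congruence, so we may assume $G=\widetilde G$. Let $v$ be a unit eigenvector for $\lambda_{\min}(G)$. After renumbering the directions, $v_1^2\ge1/3$.

**Choice of the permittivities.** The mesh contains $K\ge N/(6p+2)^3$ disjoint cubes with $3p+1$ elements per side. In the $j$-th cube, let $e_j^+$ be the element with local index $(2p,2p,2p)$, counted from zero, and let $e_j^-=e_j^+-\zeta$. Both elements are interior. The basis functions indexed by $I_j^\pm=I(e_j^\pm)$ are supported in the cube. By Lemma 1, the two sets have exactly one common index $\alpha_j$.

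For $\omega\in\{+,-\}^K$, set $\epsilon=1$ on the elements $e_j^{\omega_j}$ and $\epsilon=1/\chi$ elsewhere. Denote the mass matrix by $\mathbf M_\omega$.

**Reading one bit.** For a positive definite matrix $\mathbf X$, define
$$
\sigma_j^\pm(\mathbf X)=\min\{\mathbf u^\top\mathbf X\mathbf u:\ u_{\alpha_j}=1,\ \operatorname{supp}\mathbf u\subset I_j^\pm\}
=\frac{\det\mathbf X[I_j^\pm]}{\det\mathbf X[I_j^\pm\setminus\alpha_j]},
$$
where brackets denote principal submatrices.

Suppose that $\omega_j=+$. Choose $u_{k,i}=v_k/v_1$ on $I_j^+$ and zero elsewhere. By the partition of unity, $u=v/v_1$ on $e_j^+$. The field is bounded and supported in the cube, where all other elements have $\epsilon=1/\chi$. By (2.3),
$$
\sigma_j^+(\mathbf M_\omega)\le9s^{-2}+C/\chi\le C/\mu .
$$
On the other hand, every field admissible for $\sigma_j^-$ equals $\beta_{\alpha_j}$ on $e_j^+$. Hence $\sigma_j^-(\mathbf M_\omega)\ge c$. The case $\omega_j=-$ is symmetric. So, for some $c_1=c_1(p)>0$,
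$$
\sigma_j^{-\omega_j}(\mathbf M_\omega)\ge c_1\mu\,\sigma_j^{\omega_j}(\mathbf M_\omega). \tag{3.2}
$$

Let $a_j\le b_j$ be the extreme eigenvalues of the pencil $(\mathbf M_\omega,\mathbf P)$ restricted to $I_j^+\cup I_j^-$. Then $a_j\sigma_j^\pm(\mathbf P)\le\sigma_j^\pm(\mathbf M_\omega)\le b_j\sigma_j^\pm(\mathbf P)$. With (3.2), this gives
$$
b_j<c_1\mu\,a_j\quad\Longrightarrow\quad\operatorname{sign}\big(\sigma_j^-(\mathbf P)-\sigma_j^+(\mathbf P)\big)=\omega_j . \tag{3.3}
$$

**Counting signs.** We have $\sigma_j^\pm(\mathbf D\mathbf X\mathbf D)=\mathbf D_{\alpha_j,\alpha_j}^2\sigma_j^\pm(\mathbf X)$, so the sign in (3.3) does not depend on $\mathbf D$. It is the sign of
$$
\varphi_j(y)=\det\mathbf X[I_j^-]\,\det\mathbf X[I_j^+\setminus\alpha_j]-\det\mathbf X[I_j^+]\,\det\mathbf X[I_j^-\setminus\alpha_j].
$$
Here $\mathbf X=\mathbf T(y)$ for the first kind of family. For the second kind, $\mathbf X$ is the adjugate of $\mathbf T(y)$, which is a positive multiple of its inverse. In both cases $\varphi_j$ is a polynomial of degree at most $d=C\delta N$.

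Warren's theorem [8] states that $K\ge m$ real polynomials of degree at most $d$ in $m$ variables realize at most $(4\mathrm e\,dK/m)^m$ sign vectors in $\{+,-\}^K$. We apply it to the $2K$ polynomials $\varphi_j\pm\eta$, with $\eta>0$ sufficiently small. It follows that the $\varphi_j$ realize at most $(8\mathrm e\,dK/m)^m$ sign vectors in $\{+,0,-\}^K$. If the constant in the hypothesis is small enough, then $m\le K$ and this number is at most $2^{K/2}$.

A given sign vector differs in fewer than $K/10$ positions from at most $\sum_{l\le K/10}\binom Kl\le2^{0.47K}$ patterns $\omega$. Since $2^{0.97K}<2^K$, some $\omega$ differs from every realized sign vector in at least $K/10$ positions. Fix this $\omega$.

**Conclusion.** By (3.3), each $\mathbf P\in\mathcal P$ has $b_j\ge c_1\mu a_j$ for at least $K/10$ indices $j$. Any one of them gives $\kappa(\mathbf M_\omega,\mathbf P)\ge c_1\mu$.

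Under the additional hypothesis, vectors belonging to different cubes are orthogonal for both $\mathbf M_\omega$ and $\mathbf P$. Let $t$ be a median of the $a_j$ over these indices. At least $K/20$ cubes have $a_j\le t$, and at least $K/20$ have $b_j\ge c_1\mu t$. The Courant–Fischer theorem completes the proof. ∎

We say that a matrix has *block Kronecker rank at most $r$* if each of its nine component blocks is a sum of $r$ Kronecker products of three univariate factors.

**Corollary 1.** *Let $n_1=n_2=n_3=n\ge n_0(p)$ and $1\le r\le cn/\log n$. Let $\mathcal P$ consist of all diagonal scalings of positive definite matrices of block Kronecker rank at most $r$. For every affine patch of skewness $s$ and every $\chi\ge1$,*
$$
c\min\{\chi,s^2\}\le\sup_{\epsilon\text{ of contrast}\le\chi}\ \inf_{\mathbf P\in\mathcal P}\kappa(\mathbf M_\epsilon,\mathbf P)\le C\min\{\chi,s^2\}.
$$
*If the factors are required to have bandwidth at most $p$, the same holds for $r\le cn^2/\log n$.*

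*Proof.* Take the entries of the factors as parameters. Then $\delta=3$ and $m\le Crn^2$, or $m\le Crn$ in the banded case. Theorem 1 gives the lower bound. The family contains $\overline{\mathbf P}_{\mathbf I}$ and $\mathbf P_G$, so Proposition 1 gives the upper bound. ∎

**Remark 1.** Both single-patch preconditioners of [1] belong to the banded family with $r=1$. No other separable approximation of the coefficient and no other diagonal scaling can therefore improve the worst-case order. This holds even on an extruded parallelogram, where the block Kronecker structure of [1] represents the geometry exactly.

## 4 Arbitrary solvers

Theorem 1 leaves out methods with a number of parameters proportional to $N$, such as incomplete factorizations or algebraic multigrid. We now treat all methods at once.

### 4.1 Encoding a stencil system in a mass matrix

**Definition 3.** A real matrix $\mathbf B$ is a *$\nu$-stencil matrix* on the grid $\prod_{\ell=1}^3\{0,\dots,g_\ell-1\}$ if the following conditions hold.

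- Each row and each column is assigned to a grid site, with at most $\nu$ rows and $\nu$ columns per site.
- An entry vanishes unless its two sites are at $\ell^\infty$ distance at most one.
- All entries lie in $[-1,1]$.

No symmetry or definiteness is assumed. We have $\|\mathbf B\|\le27\nu$, where unmarked vector and matrix norms are Euclidean.

For $s\ge2$ we use the patch
$$
\mathbf F(x)=\big(s^{-1}\Pi+\mathbf I-\Pi\big)x,\qquad G=\Pi+s^{-2}(\mathbf I-\Pi). \tag{4.1}
$$
Its elements are rhombohedra elongated along a diagonal. The diagonal of $G$ is constant, so the skewness equals $s$.

**Theorem 2.** *Let $p\ge2$ and $\nu\ge1$. There are constants $C$ and $a$, depending only on $p$ and $\nu$, with the following property. Given a $\nu$-stencil matrix $\mathbf B$ and $s\ge2$, one can construct in $O(N)$ operations*

- *a mesh with $n_\ell\le Cg_\ell\log_2s$,*
- *a permittivity with values in $\{1,s^{-2}\}$,*
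- *a matrix $\mathbf R$ with at most $C$ nonzeros per row, and a matrix $\mathbf S$ with at most $C$ nonzeros per column,*

*such that the mass matrix on the patch (4.1) satisfies*
$$
\|\mathbf B-\mathbf B\mathbf R\mathbf M_\epsilon^{-1}\mathbf S\mathbf B\|\le\frac\Lambda s,\qquad\Lambda=C(\log_2s)^a. \tag{4.2}
$$
*More generally, let $\mathbf c=\mathbf B\mathbf x$ and $\mathbf u=\mathbf M_\epsilon^{-1}\mathbf S\mathbf c$. If $\|\widetilde{\mathbf u}-\mathbf u\|_{\mathbf M_\epsilon}\le\tau\|\mathbf u\|_{\mathbf M_\epsilon}$, then*
$$
\|\mathbf B\mathbf R\widetilde{\mathbf u}-\mathbf c\|\le\Lambda\big(s^{-1}\|\mathbf x\|+\tau\|\mathbf c\|\big). \tag{4.3}
$$

In particular, if $\mathbf B$ is invertible and $s\ge2\Lambda\|\mathbf B^{-1}\|$, then $\|\mathbf I-\mathbf B\mathbf R\mathbf M_\epsilon^{-1}\mathbf S\|\le1/2$. One mass solve then halves the residual of the stencil system.

The idea of the proof is as follows. By Lemma 2, a field of small energy is nearly a single polynomial on each connected piece of the material $\epsilon=1$. By Lemma 1, two pieces can be made to share a single coefficient. Some pieces will store unknowns, and others will impose linear relations between them.

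*Proof.* Put $b=\lceil\log_2s\rceil$ and $q=2p-1$. The integer $q$ is odd and at least three.

**Step 1: reduction to finite difference relations.** Introduce a reference unknown $o$, whose value is always $x_o=0$. A *relation* is an equation
$$
\sum_{j=0}^q(-1)^j\binom qj x_{v_j}=\gamma. \tag{4.4}
$$
Its *labels* $v_0,\dots,v_q$ are unknowns, possibly repeated, and $\gamma$ is its *load*.

Truncate each entry of $\mathbf B$ to the form $\sum_{l=1}^b\sigma_l2^{-l}$, with $\sigma_l\in\{0,\pm1\}$ and error at most $2^{-b}$. Zero entries remain zero. The resulting matrix $\widetilde{\mathbf B}$ satisfies
$$
\|\mathbf B-\widetilde{\mathbf B}\|\le27\nu/s. \tag{4.5}
$$

We evaluate each row of $\widetilde{\mathbf B}\mathbf x$ by Horner's rule, starting from $x_o$. For $l=b,\dots,1$, we add or subtract the unknowns whose coefficient has a nonzero $l$-th digit, one at a time, and then halve the result. Each operation creates an auxiliary unknown and one of the equations
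$$
x_{\rm new}-x_{\rm old}-x_v=0,\qquad x_{\rm old}-x_{\rm new}-x_v=0,\qquad x_{\rm old}-x_{\rm new}-x_{\rm new}=0 .
$$
The row ends with $x_{\rm last}-x_o-x_o=c_{\rm row}$, where $c_{\rm row}$ is the corresponding entry of $\mathbf c$.

All these equations have the form $x-x'-x''=\gamma$. With a further auxiliary unknown $w$, we replace each of them by the pair
$$
x-qw-x'=\gamma,\qquad x''-qw-x_o=0 .
$$
Both are relations, in which all labels other than $v_0,v_1,v_q$ equal $o$.

A row thus produces $O(b)$ unknowns and relations, which we assign to its site. Exactly one relation carries the load $c_{\rm row}$, and the others have load zero. The construction has two properties.

* **(A)** If $\mathbf c=\widetilde{\mathbf B}\mathbf x$, all relations can be satisfied. The auxiliary values of a row are at most $C\max|x_v|$ in modulus, where $v$ runs over the columns occurring in that row.
* **(B)** For arbitrary values of the unknowns, $|(\widetilde{\mathbf B}\mathbf x-\mathbf c)_{\rm row}|$ is at most the sum of the absolute residuals of the relations of that row. Indeed, no operation amplifies an earlier error.

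We call an unknown *present* at a site $z$ if it is $o$, an auxiliary unknown of $z$, or a column of $\mathbf B$ whose site is within distance one of $z$.

**Step 2: positions of the relations.** Each relation receives a base point $y\in\mathbb Z^3$ and a direction
$$
d\in\mathcal D=\{(2,2,0),(2,0,2),(0,2,2)\}.
$$
Its *joints* are the points $i_j=y+jd$, for $0\le j\le q$, and the joint $i_j$ has label $v_j$. Each direction has exactly two nonzero entries. Therefore
$$
\{\,j\mapsto r(y+jd):\ r\in\mathcal Q\,\}=\{\text{polynomials in }j\text{ of degree at most }q-1\}. \tag{4.6}
$$
The relations of Step 1 use $d=(2,2,0)$.

For each site $z$, each $v\ne o$ present at $z$, and each $d\in\mathcal D$, we add $p^3$ *calibration relations*. They have $v_0=v_q=v$, all other labels $o$, and load zero. As equations they are trivial. Their purpose is to force a polynomial to be constant. Their base points form a translate of
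$$
Y=\{(4p(l_1+pl_3),\,4pl_2,\,l_3):\ 0\le l_1,l_2,l_3<p\}.
$$
This set consists of a $p\times p$ tensor grid in each of $p$ horizontal planes, so it is unisolvent for $\mathcal Q$. Since $2q<4p$, the joints of these $p^3$ relations have distinct horizontal projections.

We place all these groups and the relations of Step 1 side by side in the first direction. In this way the joints of a site have distinct horizontal projections, with both coordinates even. They fit in a box of size $O(b)\times O(1)\times O(1)$.

**Step 3: wiring.** To the site $z$ we assign the block $Lz+\{0,\dots,L-1\}^3$, where $L=O(b)$ is even and sufficiently large. We put the joints of $z$ at the middle heights of this block.

A *shaft* is a vertical lattice line whose horizontal coordinates are both even. A *board* is the subgraph of $\mathbb Z^3$ induced by all points of a block at one height that do not lie on a shaft. A board is connected and has diameter $O(L)$.

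Each unknown present at $z$ receives its own board above all the joints of $z$. Each relation of $z$ receives its own board below them. We connect each joint upwards along its shaft to the height of the board of its label, and then by one horizontal edge to that board. In the same way we connect it downwards to the board of its relation.

It remains to connect boards of the same unknown in different blocks. Give the $l$-th column of site $z$ the colour $(z\bmod3,\,l)$, and give $o$ a separate colour. There are at most $27\nu+1$ colours, and at most one unknown of each colour is present at a site. For each colour we fix a board height and a shaft without joints, at the same relative position in every block. Suppose that an unknown is present in two face-adjacent blocks.

- If the blocks lie side by side, we join its two boards by one edge.
- If one block lies above the other, we join its boards through the shaft of its colour.

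Every unknown and every relation now has a connected subgraph of $\mathbb Z^3$, which we call its *net*. Distinct nets meet only at joints. At a joint, the net of the label has just one edge, pointing up, and the net of the relation has just one edge, pointing down.

**Step 4: the permittivity and the matrix $\mathbf S$.** Dilate the construction by $2p+1$ and translate it by $(2p,2p,2p)$. We keep the same names for the transformed blocks, joints and directions. Property (4.6) and the unisolvence of the base points are preserved. Take $n_\ell=(2p+1)Lg_\ell+p$.

For the net $X$ of an unknown, let $Z_X$ be the set of elements indexed by the integer points on its edges. For the net of a relation, define $Z_X$ in the same way and then shift it by $-\zeta$. Each $Z_X$ is a face-connected set of interior elements.

Two disjoint lattice edges are at $\ell^\infty$ distance at least $2p+1$ after the dilation, and at least $p+1$ after the shift. Two edges of distinct nets that meet are the two vertical edges at a joint. Writing $I(Z_X)=\bigcup_{e\in Z_X}I(e)$, Lemma 1 gives
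$$
I(Z_X)\cap I(Z_{X'})=\{(1,i):\ i\text{ is a joint common to }X\text{ and }X'\}\qquad(X\ne X'). \tag{4.7}
$$

Set $\epsilon=1$ on $Z=\bigcup_XZ_X$ and $\epsilon=s^{-2}$ elsewhere.

For a right-hand side $\mathbf c$, define a discontinuous field $g_{\mathbf c}$ as follows. On the set $Z_X$ of a relation with load $\gamma$ and first joint $i_0$, put $g_{\mathbf c}=\gamma\beta_{1,i_0}$. Elsewhere put $g_{\mathbf c}=0$. By Lemma 1, each load contributes only on the element $i_0-\zeta$. Define $J_{\mathbf c}$ and $\mathbf S$ by
$$
J_{\mathbf c}(u)^2=\int_{\widehat\Omega}\epsilon\,(u-g_{\mathbf c})^\top G(u-g_{\mathbf c})
=\mathbf u^\top\mathbf M_\epsilon\mathbf u-2\mathbf u^\top\mathbf S\mathbf c+J_{\mathbf c}(0)^2 .
$$
Then $\mathbf S$ has at most $C$ nonzeros per column, and $J_{\mathbf c}(0)\le\|\mathbf c\|$. The minimizer of $J_{\mathbf c}$ has coefficients $\mathbf M_\epsilon^{-1}\mathbf S\mathbf c$.

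In the rest of the proof, $A\preceq B$ means $A\le CL^{a'}B$, with $C$ and $a'$ depending only on $p$ and $\nu$.

**Step 5: a solution gives a field of small energy.** We claim that
$$
\min_uJ_{\mathbf B\mathbf x}(u)\preceq s^{-1}\|\mathbf x\|. \tag{4.8}
$$

Let $\widetilde{\mathbf c}=\widetilde{\mathbf B}\mathbf x$, and choose the auxiliary values by (A). We assign a polynomial $r_X\in\mathcal Q$ to each net. For the net of an unknown $v$, we take the constant $x_v$.

For a relation, (4.4) says that the numbers $x_{v_j}-\gamma\delta_{j0}$ have vanishing $q$-th difference. By (4.6), there is $r_X\in\mathcal Q$ with
$$
r_X(i_j)=x_{v_j}-\gamma\delta_{j0},\qquad 0\le j\le q .
$$
We choose it by a fixed linear rule in coordinates centred at $i_0$. Then $|r_X|\preceq|\gamma|+\max_j|x_{v_j}|$ within distance $O(L)$ of $i_0$.

We define a spline $u^*$ through its coefficients. On $I(Z_X)$ we use those of $w_{r_X}$ for an unknown, and those of $w_{r_X}+\gamma\beta_{1,i_0}$ for a relation. All other coefficients are zero. By (4.7), these prescriptions overlap only at joints, where both give $x_{v_j}$.

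Lemma 2(3), property (A) and (2.2) give $\|u^*\|_{L^2}\preceq\|\mathbf x\|$. On $Z$ we have $\Pi(u^*-g_{\widetilde{\mathbf c}})=0$, so only the term $s^{-2}(\mathbf I-\Pi)$ of $G$ contributes there. Outside $Z$ we have $\epsilon G\le s^{-2}\mathbf I$. Consequently,
$$
J_{\widetilde{\mathbf c}}(u^*)\le s^{-1}\|u^*-g_{\widetilde{\mathbf c}}\|_{L^2}\preceq s^{-1}\|\mathbf x\| .
$$
Finally, $J_{\mathbf B\mathbf x}(u^*)\le J_{\widetilde{\mathbf c}}(u^*)+\|(\mathbf B-\widetilde{\mathbf B})\mathbf x\|$. With (4.5), this proves (4.8).

**Step 6: a field of small energy gives a solution.** For each $v$ present at $z$, fix an element $e(v,z)$ on its board. Let $y_z$ be a corner of the block. For a spline $u$, set
$$
r_{v,z}=r_{e(v,z)}(u),\qquad\rho_{v,z}=r_{v,z}-r_{o,z},\qquad x_{v,z}=\rho_{v,z}(y_z).
$$
Note that $\rho_{o,z}=0$. For a column $v$ of $\mathbf B$ assigned to $z$, define $(\mathbf R\mathbf u)_v=x_{v,z}$. This involves at most $2p^3$ coefficients of $u$. We claim that, for all $u$ and $\mathbf c$,
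$$
\|\mathbf B\mathbf R\mathbf u-\mathbf c\|\preceq J_{\mathbf c}(u). \tag{4.9}
$$

Let $U_z$ be the neighbourhood of radius $CL$ of block $z$, with $C$ large enough to contain the paths used below. Let $\eta_z$ be the $L^2$ norm of $\Pi(u-g_{\mathbf c})$ on $Z\cap U_z$. The sets $U_z$ have bounded overlap and $G\ge\Pi$. Hence
$$
\sum_z\eta_z^2\le CJ_{\mathbf c}(u)^2. \tag{4.10}
$$

Consider a relation of site $z$. Each joint is connected to $e(v_j,z)$ by a path of $O(L)$ elements in the net of its label. We apply Lemma 2(1) at the joint and Lemma 2(2) along the path, and obtain
$$
|u_{1,i_j}-r_{v_j,z}(i_j)|\preceq\eta_z .
$$
On the net of the relation, we apply the same argument to the spline $u-\gamma\beta_{1,i_0}$, which equals $u-g_{\mathbf c}$ there. This gives a single $r\in\mathcal Q$ such that, for all $j$,
$$
|u_{1,i_j}-\gamma\delta_{j0}-r(i_j)|\preceq\eta_z .
$$
By (4.6), the $q$-th difference along the joints annihilates both $r$ and $r_{o,z}$. Therefore
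$$
\Big|\sum_{j=0}^q(-1)^j\binom qj\rho_{v_j,z}(i_j)-\gamma\Big|\preceq\eta_z . \tag{4.11}
$$

For the calibration relations, (4.11) reads $|\rho_{v,z}(y)-\rho_{v,z}(y+qd)|\preceq\eta_z$. Here $y$ runs over a translate, inside the block, of a fixed unisolvent set. By interpolation, the Taylor coefficients at $y_z$ of $\rho_{v,z}-\rho_{v,z}(\cdot+qd)$ are $\preceq\eta_z$ in modulus.

Now consider the linear map $\rho\mapsto(\rho-\rho(\cdot+qd))_{d\in\mathcal D}$ on $\mathcal Q$. It depends only on $p$ and commutes with translations. Its kernel consists of the constants, because a polynomial with three independent periods is constant. The nonconstant Taylor coefficients of $\rho_{v,z}$ at $y_z$ are therefore $\preceq\eta_z$ in modulus. It follows that
$$
|\rho_{v,z}(y)-x_{v,z}|\preceq\eta_z\qquad(y\in U_z). \tag{4.12}
$$

Next, let $v$ be a column of $\mathbf B$ present at $z$ and assigned to $z'$. Its boards in these two blocks are connected within its net by a path of $O(L)$ elements. The same holds for $o$. Lemma 2(2) gives $|\rho_{v,z}(y_{z'})-\rho_{v,z'}(y_{z'})|\preceq\eta_z$. Together with (4.12), this yields
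$$
|x_{v,z}-(\mathbf R\mathbf u)_v|\preceq\eta_z . \tag{4.13}
$$

Give the columns of $\mathbf B$ the values $\mathbf R\mathbf u$, and give the auxiliary unknowns of $z$ the values $x_{v,z}$. By (4.11)–(4.13), every relation of $z$ has residual $\preceq\eta_z$. Property (B) and (4.10) imply
$$
\|\widetilde{\mathbf B}\mathbf R\mathbf u-\mathbf c\|\preceq J_{\mathbf c}(u).
$$
On the elements $e(v,z)$ we have $g_{\mathbf c}=0$ and $\epsilon G\ge s^{-2}\mathbf I$. Hence (2.2) gives $\|\mathbf R\mathbf u\|\preceq sJ_{\mathbf c}(u)$. By (4.5), we may then replace $\widetilde{\mathbf B}$ by $\mathbf B$, which proves (4.9).

**Step 7: conclusion.** The minimizer $u$ of $J_{\mathbf c}$ is an orthogonal projection of $g_{\mathbf c}$, so $\|\mathbf u\|_{\mathbf M_\epsilon}\le J_{\mathbf c}(0)\le\|\mathbf c\|$. Thus
$$
J_{\mathbf c}(\widetilde u)\le J_{\mathbf c}(u)+\tau\|\mathbf c\| .
$$
Combining this with (4.8), (4.9) and $L\le C\log_2s$ proves (4.3). The case $\tau=0$ is (4.2). The construction takes $O(L^3)$ operations per site, which is $O(N)$ in total. ∎

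**Remark 2.** The patch (4.1) is easy when $p=1$. In that case $\mathcal Q$ consists of the constants. Each element matrix is then spectrally equivalent, uniformly in $s$, to $\epsilon|_e(\mathbf L+s^{-2}\mathbf I)$, where $\mathbf L$ is the Laplacian of the complete graph on its twelve coefficients. By elementwise approximation as in [12], $\mathbf M_\epsilon$ is equivalent to a symmetric diagonally dominant matrix, and the nearly linear time solver of [13] applies.

### 4.2 Computational complexity

We count exact arithmetic operations, including comparisons and square roots, and we include all setup costs. The notation $\widetilde O$ hides powers of the logarithm of the parameters involved. We compare two problems.

- **Mass problem.** The data are a patch of skewness at most $s$ with $N$ elements, a permittivity as in Assumption 1, and a vector $\mathbf f$. The task is to approximate $\mathbf M_\epsilon^{-1}\mathbf f$ with relative error $1/2$ in the $\mathbf M_\epsilon$-norm.
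- **Stencil problem.** The data are an invertible $\nu$-stencil matrix on $N$ sites with $\|\mathbf B^{-1}\|\le\kappa$, and a vector $\mathbf c$. The task is to find $\mathbf x$ with $\|\mathbf B\mathbf x-\mathbf c\|\le\|\mathbf c\|/2$.

The bounds $s,\kappa\ge2$ are part of the input. In both problems, $j$ steps of iterative refinement give the accuracy $2^{-j}$.

**Corollary 2.** *Fix $p\ge2$, $\xi\ge1$ and $\theta\ge0$. The following statements are equivalent.*

1. *The mass problem can be solved in $\widetilde O(N^\xi s^\theta)$ operations.*
2. *The same holds when the patch is (4.1) and $\epsilon$ takes only the values $1$ and $s^{-2}$.*
3. *For each fixed $\nu$, the stencil problem can be solved in $\widetilde O(N^\xi\kappa^\theta)$ operations.*

*Proof.* Statement 1 contains statement 2.

Assume statement 2. In Theorem 2, let $s\ge2$ be the least power of two with $s\ge4\kappa\Lambda$. Then $s=\widetilde O(\kappa)$, and the mesh has $O(N\log^3s)$ elements. With $O(\log(4\Lambda))$ calls to the mass solver we reach $\tau=1/(4\Lambda)$. By (4.3), the relative residual is at most $1/2$. This proves statement 3.

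Assume statement 3. Stacking the Cholesky factors of the element matrices gives
$$
\boldsymbol\Delta^{-1/2}\mathbf M_\epsilon\boldsymbol\Delta^{-1/2}=\mathbf W^\top\mathbf W .
$$
The columns of $\mathbf W$ have unit norm. By (3.1), its singular values $\sigma$ lie in $[c/s,C]$. Following Björck [14], we use the scaled augmented system
$$
\mathbf B\begin{bmatrix}\mathbf y\\ \mathbf w\end{bmatrix}=\begin{bmatrix}0\\-s\boldsymbol\Delta^{-1/2}\mathbf f\end{bmatrix},\qquad
\mathbf B=\begin{bmatrix}s^{-1}\mathbf I&\mathbf W\\ \mathbf W^\top&0\end{bmatrix}.
$$
Its solution satisfies $\mathbf w=\boldsymbol\Delta^{1/2}\mathbf M_\epsilon^{-1}\mathbf f$.

Group the elements into cubes of side $p$, truncated at the boundary, and take these cubes as sites. Assign each row of $\mathbf W$ to the site of its element, and each basis function to the site of an element in its support. By Lemma 1, $\mathbf B$ is a $\nu(p)$-stencil matrix.

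Every eigenvalue of $\mathbf B$ equals $s^{-1}$ or $\frac12(s^{-1}\pm\sqrt{s^{-2}+4\sigma^2})$. Hence $\|\mathbf B^{-1}\|\le Cs$. A relative residual $\tau$ therefore gives a relative error at most $Cs^2\tau$ in the $\mathbf M_\epsilon$-norm. So $O(\log s)$ calls to the stencil solver suffice, which proves statement 1. ∎

**Remark 3.** For fixed $p$, the setup and the application of $\overline{\mathbf P}_{\mathbf I}$ cost $O(N)$ operations [1]. By Proposition 1, preconditioned conjugate gradients then attain $(\xi,\theta)=(1,1)$. On the stencil side, these are the exponents of conjugate gradients on the normal equations. Any gain in either exponent over the simplest preconditioner of [1] thus gives the same gain for all three-dimensional stencil systems. These include finite difference Helmholtz and time-harmonic Maxwell systems with arbitrary coefficients.

A preconditioner with condition number independent of $N$, $s$ and $\chi$, and with setup and application cost $\widetilde O(N^\xi)$, would give $\theta=0$. This has consequences for unstructured matrices as well. The exponent below is the one that Augenstein [10] obtains from solvers for full Maxwell problems, and the routing is a standard three-dimensional layout [15].

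**Corollary 3.** *Suppose that, for some $p\ge2$ and $\xi\ge1$, the mass problem can be solved in $\widetilde O(N^\xi)$ operations. Let $\mathbf A$ be any invertible matrix with $m$ nonzero entries, all in $[-1,1]$, and with $\|\mathbf A^{-1}\|\le\kappa$, where $\kappa\ge2$. Then $\mathbf A\mathbf x=\mathbf c$ can be solved with relative residual $1/2$ in $m^{3\xi/2}\log^{O(1)}(m\kappa)$ operations.*

*Proof.* Let $n=\lceil\sqrt m\,\rceil$, and take a grid of size $n\times n\times2n$. Fix a path that visits each site of the bottom layer once. Listing the nonzeros along this path column by column gives each of them a source $(z_1,z_2,0)$. Listing them row by row gives each a target $(z_1',z_2',0)$.

Assign heights $t\in\{0,\dots,2n-1\}$ greedily, so that nonzeros with the same $z_2$ or the same $z_1'$ have different heights. This is possible because each nonzero conflicts with at most $2n-2$ others. Route each nonzero up to its height, then in the first direction, then in the second, and down to its target. Each site is visited at most four times.

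Introduce one unknown per visit and equate consecutive unknowns on each route. Also equate the first unknowns of consecutive nonzeros in the same column. At the targets, accumulate each row sum with one new unknown per nonzero, and set the last partial sum equal to the corresponding entry of $\mathbf c$. This is a square $6$-stencil system.

Read $x_j$ from the first unknown of column $j$. If the stencil system has residual $\boldsymbol\rho$, every copy of $x_j$ differs from it by at most $\|\boldsymbol\rho\|_1$. Hence $\|\mathbf A\mathbf x-\mathbf c\|_\infty\le(m+1)\|\boldsymbol\rho\|_1$. For $\mathbf c=0$, this bounds $\mathbf x$, and then all copies and partial sums, by $\kappa m^{O(1)}\|\boldsymbol\rho\|$. The stencil matrix is therefore invertible, with inverse of norm at most $\kappa m^{O(1)}$.

The grid has $O(m^{3/2})$ sites. Corollary 2 and $O(\log(2m))$ refinement steps complete the proof. ∎

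A fully robust preconditioner with $\xi<4/3$ would thus solve all polynomially conditioned sparse systems in subquadratic time. See [16] for a discussion of the quadratic barrier. The value $4/3$ is also the exponent in the application cost of the block Kronecker preconditioner of [1]. Corollaries 2 and 3 are reductions, and they do not assert an unconditional lower bound on running time.

## 5 Conclusions

We studied the 1-form mass matrix for uniform maximally smooth splines of fixed degree on affine patches, with elementwise constant permittivity. Skewness alone and contrast alone are each handled by matrices of the kind proposed in [1]. When both are present, diagonally scaled families with few parameters cannot improve on the worst-case condition number $\min\{\chi,s^2\}$. For $p\ge2$, the mass system is moreover as hard as a general three-dimensional stencil system of condition number about $s$, up to logarithmic factors. Both obstructions apply to each diagonal block of the discontinuous Galerkin multi-patch formulation of [1].

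We have not tracked the dependence of the constants on $p$. The best possible bounds for curved patches with smooth permittivity remain open.
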